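# Finitely Many Moments of Spectral Measures are Asymptotically Sufficient in High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian linear model with $n$ predictors, an unknown covariance matrix of bounded condition number, and a growing number $L\le n^{1-\varepsilon}$ of samples. Spectral methods detect confounding by comparing the spectral measure induced by the regression vector with the tracial spectral measure. Liu and Chan proposed to compare moments instead. We prove that with few samples, the right moments carry all the information.

If $L=o(n^{k/(k+1)})$, the rotation invariant part of the data is asymptotically equivalent, in Le Cam's sense, to independent Gaussian observations of the target variance, the moments of order $2,\dots,k$ of the induced measure, and the first $2k+1$ moments of the tracial measure. The noise levels are explicit, the equivalence is uniform over the whole parameter space, and the range of $L$ is sharp. Every rotation invariant decision problem with bounded loss thus reduces to a Gaussian problem of fixed dimension. As an application, we find the exact optimal power of confounder detection and tests that attain it.

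## 1 Introduction

A regression of a target $Y$ on predictors $X\in\mathbb R^n$ has a causal meaning only if no hidden variable drives both. Janzing and Schölkopf (2018a) showed that in high dimensions this can often be checked from observational data. They consider the model

$$X=bZ+E,\qquad Y=a^TX+cZ+F,\tag{1}$$

where $Z$ is a hidden scalar of unit variance, and $Z,E,F$ are independent. The covariance matrix of $X$ is $\Sigma=\Sigma_E+bb^T$, and the regression vector is $\tilde a=a+c\Sigma^{-1}b$.

If $a$ has a generic orientation, its squared length is spread evenly over the eigenvectors of $\Sigma$. The confounding term usually is not. The spread is recorded by a spectral measure. Liu and Chan (2018) proposed to ignore the shape of this measure and to keep only its first moment. Two problems remain.

1. Both methods start from estimates of $\Sigma$ and $\tilde a$, so they need more samples than dimensions. Liu and Chan leave the small sample case open.
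2. Passing to moments is a simplification, and its cost is not known.

Does a method based on moments lose anything? We show that with few samples it loses nothing, provided that the right moments are used.

1. For every growing sample size $L\le n^{1-\varepsilon}$, a fixed number of moment estimates is asymptotically sufficient. From them one can simulate the whole data set, up to a rotation of the predictors, with vanishing total variation error.
2. The model is equivalent to an explicit Gaussian experiment (Theorem 1). The statement is global. It needs no localization of the parameter, no limiting spectrum, and no genericity of $\tilde a$. It also allows several targets, such as a treatment and an outcome.
3. For model (1), this gives the optimal power with its exact constant (Theorem 3). When $L=o(n^{3/4})$, the optimal statistic is a first moment deviation of the covariance vector $\Sigma_{XY}$. The deviation of $\tilde a$ used by Liu and Chan cannot be consistently estimated in our range (Remark 1).

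We first review earlier work.

## 2 Related work

Write $\Sigma=\sum_i\lambda_i\phi_i\phi_i^T$ for the eigendecomposition, and $\tau_n=\frac1n\operatorname{tr}$.

**Definition 1 (Spectral measures).** The measure induced by $\tilde a$ and the tracial measure are

$$\mu_{\Sigma,\tilde a}=\sum_i\langle\tilde a,\phi_i\rangle^2\delta_{\lambda_i},\qquad \mu^\tau_\Sigma=\frac1n\sum_i\delta_{\lambda_i}.$$

Janzing and Schölkopf (2018a) fit a two parameter family to the first measure. Liu and Chan (2018) threshold the deviation

$$\mathcal D(\tilde a)=\big|\tilde a^T\Sigma\tilde a-\|\tilde a\|^2\tau_n(\Sigma)\big|.$$

Janzing and Schölkopf (2018b) treat many confounders. Rendsburg et al. (2022) correct the bias of their estimator when $L$ is larger than $n$ and proportional to it.

For $L\ll n$, Kong and Valiant (2017) estimate the moments of $\mu_\Sigma^\tau$ by averaging over cycles in the Gram matrix, following Li et al. (2014). Kong and Valiant (2018) use paths to estimate the moments of $\mu_{\Sigma,\tilde a}$, and from these the noise variance. These papers give error rates and worst case lower bounds for particular functionals. Our estimators are variants of theirs. What is new is that they exhaust the information in the data.

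A Wishart matrix of size $L$ with $n$ degrees of freedom is close to a Gaussian matrix in total variation only when $L^3\ll n$ (Jiang and Li, 2015; Bubeck et al., 2016). For identity covariance, Chételat and Wells (2019) approximate its density in all ranges $L\le n^{1-\varepsilon}$. In spiked models, log likelihood ratios have been approximated by linear spectral statistics (Onatski et al., 2013) and by cycle counts (Banerjee and Ma, 2018). These results start from an isotropic model. We have to compare two arbitrary models, whose spectra may be far apart although their first moments agree.

The central limit argument in Lemma 2 is standard cycle counting, as in Anderson and Zeitouni (2006). The passage from local to global approximation in Section 5.2 follows ideas of Le Cam (1986, Chapter 11). The main new steps are Lemmas 3 and 4.

## 3 Moments of spectral measures

We allow $d$ targets. The rows of $\mathbf X\in\mathbb R^{L\times n}$ and $\mathbf Y\in\mathbb R^{L\times d}$ are independent copies of a centered Gaussian vector $(X,Y)$ with covariance

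$$\Omega=\begin{pmatrix}\Sigma&g\\ g^T&V\end{pmatrix}.$$

**Assumption 1.** The numbers $\kappa>1$ and $d,k\in\mathbb N$ are fixed. The parameter ranges over $\Theta_n=\{\kappa^{-1}I\preceq\Omega\preceq\kappa I\}$. With $\gamma=L/n$, we have

$$L\to\infty,\qquad n\gamma^{k+1}\to0.$$

The last condition says that $L=o(n^{k/(k+1)})$. It holds for some $k$ whenever $L\le n^{1-\varepsilon}$.

**Definition 2 (Moments).** With $\tilde a=\Sigma^{-1}g$, put

$$t_j=\tau_n(\Sigma^j),\qquad M_j=\tilde a^T\Sigma^j\tilde a=g^T\Sigma^{j-2}g.$$

For $d=1$ these are the moments of the two measures in Definition 1.

**Definition 3 (Rotation invariant experiment).** $P_\Omega$ is the law of $(\mathbf X\mathbf X^T,\mathbf Y)$.

This pair determines the data up to a rotation of the predictors. Suppose that the parameter set and the loss of a decision problem are invariant under such rotations. Applying a uniformly random rotation before a decision rule does not increase its maximal risk. So the minimax risk can be computed from $P_\Omega$.

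**Definition 4 (Gaussian moment experiment).** Let $e_j=n^{-1/2}\gamma^{-j/2}$, so that $e_1=L^{-1/2}$. Let $\xi_j$ be standard normal. Let $W_j$ be symmetric $d\times d$ matrices with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it. All are independent. $\mathcal N_\Omega$ is the joint law of

$$\begin{aligned}
&V+e_1\,V^{1/2}W_1V^{1/2},\\
&M_j+e_j\,t_2^{(j-1)/2}\,V^{1/2}W_jV^{1/2}, &&2\le j\le k,\\
&t_j+n^{-1/2}e_j\,(2j\,t_2^{\,j})^{1/2}\,\xi_j, &&1\le j\le 2k+1.
\end{aligned}\tag{2}$$

**Theorem 1 (Asymptotic sufficiency of moments).** *Let Assumption 1 hold. There are Markov kernels $K_n$ and $K_n'$, not depending on $\Omega$, such that*

$$\sup_{\Omega\in\Theta_n}\mathrm{TV}(K_nP_\Omega,\mathcal N_\Omega)\to0,\qquad \sup_{\Omega\in\Theta_n}\mathrm{TV}(K_n'\mathcal N_\Omega,P_\Omega)\to0.$$

*The kernel $K_n$ uses the data only through the moment estimators (12) below.*

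Thus, for losses in $[0,1]$, every risk function available in one experiment is available in the other up to a uniform $o(1)$. The next two sections prove the theorem.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Constants $C$ and terms $o(1)$ are uniform over all parameters that obey the stated bounds.

## 4 Likelihood ratios in Gram models

Given $\mathbf Y$, the matrix $\mathbf X$ is Gaussian with a mean of rank at most $d$. We study this situation first.

### 4.1 The Gram model

Put $q=3(k+1)$, so that $n^{3/2}\gamma^{q/2}\to0$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^L$.

**Definition 5 (Configuration).** A configuration is a list $\theta=(\sigma_u,w_u)_{u\le n}$ with $\sigma_u\in[\kappa^{-1},\kappa]$, $w_u\in\mathbb R^d$ and $\sum_u|w_u|^2\le CL$. We write $P_\theta$ for the law of

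$$G=\sum_u x_ux_u^T,\qquad x_u=w_u+z_u,\qquad z_u\sim N(0,\sigma_uI_L)\text{ independent}.$$

Its moments are $p_j=\sum_u\sigma_u^j$ and $Q_j=\sum_u\sigma_u^{j-1}w_uw_u^T$.

**Definition 6 (Cycle and path statistics).** Let $\hat p_j$ be the average of $G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ji_1}$ over distinct $i_1,\dots,i_j>d$. For $r,r'\le d$, let $(\hat Q_j)_{rr'}$ be the average of $G_{ri_2}G_{i_2i_3}\cdots G_{i_jr'}$ over distinct $i_2,\dots,i_j>d$, minus $\delta_{rr'}\hat p_j$. For $j=1$ the two products are $G_{i_1i_1}$ and $G_{rr'}$.

We collect the scaled moments in the vector

$$h(\theta)=\big(\gamma^{j/2}p_j,\ L^{-1/2}\gamma^{j/2}Q_j\big)_{j\le q},$$

and define $\hat h$ in the same way from the statistics. Matrices carry the trace inner product. Let $\Lambda_\theta$ be the operator that multiplies the $j$th scalar coordinate by $2j(p_2/n)^j$ and the $j$th matrix coordinate by $2(p_2/n)^j$.

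A set $\mathcal P$ of columns is called *large* if it omits $O(n\gamma^{1/4})$ columns.

### 4.2 Core lemmas

**Lemma 1 (Orthogonality bound).** *Let $z_u$ be independent centered Gaussian vectors whose coordinates are independent with variances at most $\kappa$. Put $\zeta_u=z_uz_u^T-\mathbb Ez_uz_u^T$. Let $\mathbf u=(u_1,\dots,u_j)$ range over tuples of distinct indices, with $j\le q$. Then for any coefficients $\omega$,*

$$\mathbb E\Big(\sum_{\mathbf u,\mathbf i,\mathbf i'}\omega(\mathbf u,\mathbf i,\mathbf i')\prod_{\ell\le j}(\zeta_{u_\ell})_{i_\ell i'_\ell}\Big)^2\le C\sum_{\mathbf u,\mathbf i,\mathbf i'}\omega(\mathbf u,\mathbf i,\mathbf i')^2.\tag{3}$$

*In particular, in the Gram model, if $|\omega(\mathbf u)|\le n^{-j}$ and $A$ is a fixed matrix, then*

$$\Big\|\sum_{\mathbf u}\omega(\mathbf u)\operatorname{tr}(A\zeta_{u_1}\cdots\zeta_{u_j})\Big\|_2\le C|A|\,L^{-1/2}\gamma^{j/2}.\tag{4}$$

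*Proof.* The entries of $\zeta_u$ on and above the diagonal are centered and uncorrelated, with variances at most $2\kappa^2$. Hence two products in (3) are orthogonal unless they have the same factors. Each product occurs at most $2^jj!$ times, which gives (3). In (4), the squared coefficients sum to at most $n^{-j}|A|^2L^{j-1}$. ∎

**Lemma 2 (Asymptotic normality).** *Let $\mathcal P$ be large, and let $U_j=\sum\zeta_{u_1}\cdots\zeta_{u_j}$, summed over distinct indices in $\mathcal P$. For $j\le q$ and $r,r'\le d$,*

$$\begin{aligned}
\|\hat p_j-p_j-L^{-j}\operatorname{tr}U_j\|_2&=o(\gamma^{-j/2}),\\
\|(\hat Q_j-Q_j-L^{1-j}U_j)_{rr'}\|_2&=o(L^{1/2}\gamma^{-j/2}).
\end{aligned}\tag{5}$$

*Moreover, $\hat h-h(\theta)$ is bounded in $L^2$, and $\Lambda_\theta^{-1/2}(\hat h-h(\theta))\Rightarrow N(0,I)$ along every sequence of configurations.*

*Proof.* Let $y_i\in\mathbb R^n$ be the $i$th row of $[x_1,\dots,x_n]$ and let $z^i$ be its noise part. Put $D=\operatorname{diag}(\sigma_u)$. For $i>d$ write $y_iy_i^T=D+\eta_i$. A cycle product and a path product equal, respectively,

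$$\operatorname{tr}\prod_{\ell=1}^j(D+\eta_{i_\ell}),\qquad \operatorname{tr}\Big(y_{r'}y_r^T\prod_{\ell=2}^j(D+\eta_{i_\ell})\Big).$$

Expand the products into words in $D$ and $\eta$. Take a word with $m\ge1$ factors $\eta$, and a matrix $A$ independent of the rows $i>d$. By (3) applied to rows, the average of $\operatorname{tr}(A\cdot\text{word})$ over distinct rows has $L^2$ norm at most

$$C\,(\mathbb E|A|^2)^{1/2}\,n^{-1/2}\gamma^{-m/2}.\tag{6}$$

For cycles take $A=I$. The word with $m=0$ gives $p_j$, and the words with $0<m<j$ contribute $o(\gamma^{-j/2})$.

For paths write $y_{r'}y_r^T=A_0+A_1$ with $A_0=z^{r'}(z^r)^T-\delta_{rr'}D$. Then $\mathbb E|A_0|^2\le Cn^2$ and $\mathbb E|A_1|^2\le CnL$. For the word with $m=0$, we have in $L^2$

$$\operatorname{tr}(A_0D^{j-1})=O(n^{1/2}),\qquad \operatorname{tr}(A_1D^{j-1})=\delta_{rr'}p_j+(Q_j)_{rr'}+O(L^{1/2}).$$

By this and (6), the only fluctuation that is not $o(L^{1/2}\gamma^{-j/2})$ comes from $A_0$ with $m=j-1$. The error $\hat p_j-p_j$ is also negligible on this scale. So, within the errors allowed in (5), the centered statistics equal

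$$L^{-j}\sum\operatorname{tr}(\eta_{i_1}\cdots\eta_{i_j}),\qquad L^{1-j}\sum\operatorname{tr}(A_0\eta_{i_2}\cdots\eta_{i_j}),$$

summed over distinct rows greater than $d$.

Write these sums, and also $\operatorname{tr}U_j$ and $(U_j)_{rr'}$, in coordinates. Call a choice of summation indices *regular* if the rows are distinct and exceed $d$, and the columns are distinct and lie in $\mathcal P$. Only a fraction $o(1)$ of the choices is irregular, so by (3) these are negligible. Here $(z^1,\dots,z^d)$ is treated as a single vector when (3) is applied to rows.

The regular terms on the two sides coincide. For $j\ge2$, each is the product of the noise entries $z_{iu}$ along a cycle, or a path from $r$ to $r'$, of length $2j$ in the bipartite graph of rows and columns. For $j=1$, they are $z_{iu}^2-\sigma_u$ and $z_{ru}z_{r'u}-\delta_{rr'}\sigma_u$. This proves (5), and (3) gives the $L^2$ bound.

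It remains to find the mixed moments of the regular sums. Call a vertex *free* if it is not one of the first $d$ rows. In $\hat h-h$, each free row has weight $L^{-1/2}$ and each column has weight $n^{-1/2}$. A tuple of graphs has nonzero expectation only if every edge, and so every free vertex, lies in at least two of the graphs. Counting labels shows that an overlap pattern contributes $o(1)$ if some free vertex lies in three or more.

Suppose every free vertex lies in exactly two graphs. Two graphs that share a free vertex then share all their edges at that vertex. The free vertices of each graph are connected and meet all its edges, so the two graphs coincide. Only pairings survive, which is Wick's formula.

For $j\ge2$, a cycle is listed $2j$ times, a closed path twice, and an open path once. For $j=1$, the factor $2$ comes from $\operatorname{Var}z_{iu}^2=2\sigma_u^2$. Each column index contributes $(1+o(1))p_2/n$. The covariance is therefore $\Lambda_\theta+o(1)$. ∎

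The next lemma says that the score of $G$ is nearly linear in $\hat h$. Call an absolutely continuous path of configurations $\theta_s$, $s\in[0,1]$, *admissible* if at almost every time:

- $\dot\sigma_u=0$ whenever $w_u\ne0$;
- the set $\mathcal P$ of columns with $w_u=\dot w_u=0$ and $\dot\sigma_u=0$ is large.

Its speed is $\nu_s=\sum_u(|\dot\sigma_u|+|\dot w_u|)$.

**Lemma 3 (Score approximation).** *Along an admissible path, for almost every $s$ and all measurable $|\varphi|\le1$,*

$$\Big|\frac{d}{ds}\mathbb E_s\varphi(G)-\mathbb E_s\big[\varphi(G)\langle\dot h_s,\Lambda_s^{-1}(\hat h-h_s)\rangle\big]\Big|\le o(1)|\dot h_s|+CL^{1/2}\gamma^{q/2}\nu_s.\tag{7}$$

*Proof.* The derivative is the expectation of $\varphi(G)$ times the score of the Gaussian columns $x_u$. We replace this score by a polynomial that has the same conditional expectation given $G$ and a much smaller variance.

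Say that a polynomial $H$ in the columns *represents* a function $\Psi$ if

$$\mathbb E\big[He^{\operatorname{tr}(TG)/2}\big]=\Psi(T)\,\mathbb E\,e^{\operatorname{tr}(TG)/2}$$

for all small symmetric $T$. By uniqueness of Laplace transforms, two polynomials that represent the same function have the same conditional expectation given $G$.

Put $f_\sigma=T(I-\sigma T)^{-1}$. Then

$$\log\mathbb E\,e^{\operatorname{tr}(TG)/2}=\frac12\sum_v\big(-\log\det(I-\sigma_vT)+w_v^Tf_{\sigma_v}w_v\big).$$

Hence the score represents

$$\Psi=\frac12\sum_v\operatorname{tr}(A_vf_{\sigma_v}),\qquad A_v=\dot\sigma_vI+\dot w_vw_v^T+w_v\dot w_v^T.$$

By admissibility, for $j\le q$,

$$B_j:=\sum_v\sigma_v^{j-1}A_v=\frac{\dot p_j}{j}I+\dot Q_j,\qquad |B_j|\le CL^{1/2}\gamma^{-j/2}|\dot h|.\tag{8}$$

After tilting by $e^{\operatorname{tr}(TG)/2}$, the columns remain independent, and

$$x_v\sim N\big(w_v+\sigma_vf_{\sigma_v}w_v,\ \sigma_vI+\sigma_v^2f_{\sigma_v}\big).$$

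So $z_v/\sigma_v$ has tilted mean $f_{\sigma_v}w_v$. If $w_v=0$, then $\zeta_v/\sigma_v^2$ has tilted mean $f_{\sigma_v}$. A product of such factors from distinct columns represents the product of their tilted means.

The matrices $f_\sigma$ commute and satisfy $f_\sigma=f_{\sigma'}+(\sigma-\sigma')f_{\sigma'}f_\sigma$. Iterating gives Newton's interpolation formula

$$f_\sigma=\sum_{j=1}^q\prod_{\ell<j}(\sigma-\sigma_{u_\ell})\prod_{\ell\le j}f_{\sigma_{u_\ell}}+f_\sigma\prod_{\ell\le q}\big[(\sigma-\sigma_{u_\ell})f_{\sigma_{u_\ell}}\big].\tag{9}$$

We average (9) over $u_1,\dots,u_q$ drawn successively from $\mathcal P$ without replacement, with probabilities proportional to $\sigma_u^2$. An initial tuple $\mathbf u$ of length $j$ has probability $\omega(\mathbf u)\prod_\ell\sigma_{u_\ell}^2$, where $\omega(\mathbf u)=(1+o(1))p_2^{-j}$ uniformly.

Only columns $v\notin\mathcal P$ contribute to $\Psi$. It follows that $\Psi$ is represented by $\sum_{j\le q}H_j+H_*$, where

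$$H_j=\frac12\sum_{\mathbf u}\omega(\mathbf u)\operatorname{tr}\Big(\Big[\sum_v\prod_{\ell<j}(\sigma_v-\sigma_{u_\ell})A_v\Big]\zeta_{u_1}\cdots\zeta_{u_j}\Big),$$

$$H_*=\sum_{v\notin\mathcal P}\sum_{\mathbf u}\omega(\mathbf u)\prod_{\ell\le q}(\sigma_v-\sigma_{u_\ell})\operatorname{tr}\Big(\Big[\frac{\dot\sigma_v\zeta_v}{2\sigma_v^2}+\frac{z_v\dot w_v^T}{\sigma_v}\Big]\zeta_{u_1}\cdots\zeta_{u_q}\Big).$$

The bracket in $H_*$ is independent of the columns in $\mathcal P$. Its Frobenius norm is at most $CL(|\dot\sigma_v|+|\dot w_v|)$ in $L^2$. Thus (4) gives $\|H_*\|_2\le CL^{1/2}\gamma^{q/2}\nu_s$.

The bracket in $H_j$ equals $B_j$ plus a combination of the $B_i$, $i<j$, with bounded coefficients depending on $\mathbf u$. By (4) and (8), the term with $B_i$ has $L^2$ norm $O(\gamma^{(j-i)/2}|\dot h|)$. Replacing $\omega(\mathbf u)$ by $p_2^{-j}$ in the remaining term costs $o(|\dot h|)$. So $H_j=\frac12p_2^{-j}\operatorname{tr}(B_jU_j)+o(|\dot h|)$ in $L^2$. By (5),

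$$H_j=\frac{\gamma^j\,\dot p_j(\hat p_j-p_j)}{2j(p_2/n)^j}+\frac{\gamma^j\operatorname{tr}\big(\dot Q_j(\hat Q_j-Q_j)\big)}{2L(p_2/n)^j}+o(|\dot h|).$$

Summing over $j$ gives (7). ∎

To use (7), we need a path along which $h$ has bounded length. Linear interpolation of the variances fails, because the moments may move far away before they return.

**Lemma 4 (Connecting path).** *Suppose that $|h(\theta')-h(\theta)|\le C$, and that in each of $\theta,\theta'$ the columns with zero mean form a large set. After relabeling columns, there is an admissible path from $\theta$ to $\theta'$ with $\int|\dot h_s|\,ds=O(1)$ and $\int\nu_s\,ds=O(n)$.*

*Proof.* We deform both endpoints and concatenate the pieces.

*Step 1: reducing the means.* The vector $(Q_j)_{j\le q}$ is the sum of the vectors $(\sigma_u^{j-1}w_uw_u^T)_{j\le q}$. By Carathéodory's theorem for cones, it is also their combination with coefficients $\lambda_u\ge0$, of which at most $qd^2$ are nonzero. Move $w_u$ along $(1-s+s\lambda_u)^{1/2}w_u$.

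This keeps $h$ fixed, and in particular keeps $\sum|w_u|^2=\operatorname{tr}Q_1$ fixed. By the Cauchy–Schwarz inequality, the integrated speed is $O(\sqrt{nL})$. Do the same for $\theta'$. After relabeling, the means of $\theta$ and $\theta'$ sit on disjoint sets $J$ and $J'$ of bounded size.

*Step 2: exchanging the means.* Fix distinct points $\rho_1,\dots,\rho_q\in(\kappa^{-1},\kappa)$ and a constant $N$, chosen in Step 3. Select $qN$ further columns, called helpers. In both configurations, move the helper variances so that each $\rho_i$ occurs $N$ times. Move the variances of $\theta$ on $J'$ to those of $\theta'$, and the variances of $\theta'$ on $J$ to those of $\theta$. Only boundedly many columns move, all with zero mean, so $h$ travels a distance $O(\gamma^{1/2})$.

Now scale the means on $J$ by $(1-s)^{1/2}$, and introduce those on $J'$ with the factor $s^{1/2}$. Then $h$ moves along a segment of bounded length, and the integrated speed is $O(\sqrt L)$.

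*Step 3: exchanging the variances.* The remaining $n'=n-O(1)$ columns have zero mean. Each must move from $\sigma_u$ to $\sigma_u'$. Put $\pi_u=((\sigma_u')^j-\sigma_u^j)_{j\le q}$, and let $\bar\pi$ be the average of these vectors.

The Steinitz lemma states that vectors of norm at most $1$ in $\mathbb R^q$ with sum zero can be ordered so that all partial sums have norm at most $q$ (Grinberg and Sevast'yanov, 1980). Apply it to the bounded vectors $\pi_u-\bar\pi$. Move the columns linearly, one at a time in this order, each during a time $1/n'$. At time $s$, their first $q$ power sums have changed by

$$s\,n'\bar\pi+\epsilon(s),\qquad \epsilon(0)=\epsilon(1)=0,\quad |\epsilon|\le C_1,\quad|\dot\epsilon|\le C_1n,$$

where $C_1$ depends only on $q$ and $\kappa$.

The helpers cancel $\epsilon$. The map $\rho\mapsto(\sum_i\rho_i^j)_{j\le q}$ has a nonsingular Jacobian at the chosen point, by Vandermonde's formula. So it has a smooth inverse on a closed ball around the image of that point. Choose $N$ so that $C_1/N$ is less than the radius. The helpers can then be moved, with speed $O(n)$, so that their power sums change by exactly $-\epsilon(s)$. They end where they began. In this step $h$ again moves along a segment of bounded length. ∎

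### 4.3 Asymptotic likelihood ratio

**Theorem 2 (Likelihood ratio in Gram models).** *For any sequences $\theta,\theta'$ such that $\delta=h(\theta')-h(\theta)$ is bounded,*

$$\log\frac{dP_{\theta'}}{dP_\theta}=\langle\delta,\Lambda_\theta^{-1}(\hat h-h(\theta))\rangle-\frac12\langle\delta,\Lambda_\theta^{-1}\delta\rangle+o_{P_\theta}(1).\tag{10}$$

*Proof.* Let $\lambda$ denote the right side without the error term. The two laws are mutually absolutely continuous, and $\hat h-h(\theta)$ is tight under $P_\theta$. So it suffices to show, for each fixed $R$, that

$$\sup_\varphi\big|\mathbb E_{\theta'}\varphi-\mathbb E_\theta[\varphi e^{\lambda}]\big|\to0,\tag{11}$$

where $\varphi$ ranges over functions with $|\varphi|\le1$ that vanish outside $\{|\hat h-h(\theta)|\le R\}$. In proving this for all $R$, we may change both laws by $o(1)$ in total variation and both values of $h$ by $o(1)$.

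Round all variances to a uniform grid of $\lceil n\gamma^{1/4}\rceil$ points. The Kullback–Leibler divergence between the old and new laws of the columns is

$$O\big(Ln\,(n\gamma^{1/4})^{-2}\big)=O(\gamma^{1/2}),$$

and $h$ changes by $O(\gamma^{1/4})$. Columns with equal variance can be mixed by an orthogonal matrix without changing $G$, $h$ or the law of the noise. Thus we may assume that at most $d$ columns per grid point have nonzero mean. Lemma 4 now supplies a path.

Along the path, $p_2/n$ changes by $O(1/L)$, so $\Lambda_s$ can be replaced by $\Lambda_0$ in (7). Let $\lambda_s$ be $\lambda$ with $\delta$ replaced by $h_s-h_0$. Then

$$\dot\lambda_s=\langle\dot h_s,\Lambda_0^{-1}(\hat h-h_s)\rangle.$$

The functions $\varphi e^{\lambda_1-\lambda_s}$ are bounded by a constant $C_R$. By the product rule and (7),

$$\Big|\frac d{ds}\mathbb E_s\big[\varphi e^{\lambda_1-\lambda_s}\big]\Big|\le C_R\big(o(1)|\dot h_s|+CL^{1/2}\gamma^{q/2}\nu_s\big).$$

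The integral of the right side is $o(1)+O(n^{3/2}\gamma^{q/2})$, which tends to zero. This is (11). ∎

## 5 Equivalence in linear models

### 5.1 Moment estimators

Let $\hat V=\mathbf Y^T\mathbf Y/L$. Choose an orthogonal matrix $O$, as a measurable function of $\mathbf Y$, such that $O\mathbf Y$ consists of $(L\hat V)^{1/2}$ above a block of zeros. Put $G=O\mathbf X\mathbf X^TO^T$. Observing $(G,\mathbf Y)$ is the same as observing $(\mathbf X\mathbf X^T,\mathbf Y)$. Using Definition 6, set

$$\hat t_j=\frac{\hat p_j}{n},\qquad \hat N_j=\frac{\hat V^{1/2}\hat Q_{j-1}\hat V^{1/2}}{L},\qquad \hat M_j=\hat N_j+\sum_{i=2}^{j-1}\hat N_i\hat V^{-1}\hat M_{j+1-i}.\tag{12}$$

The moment estimators are $\hat V$, $\hat M_j$ and $\hat t_j$. Unfolding the recursion shows that $\hat M_j$ is symmetric. Define

$$\chi(\Omega)=\big(V/e_1;\ \ M_j/e_j,\ 2\le j\le k;\ \ n^{1/2}t_j/e_j,\ 1\le j\le2k+1\big),$$

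and define $\hat\chi$ in the same way from the estimators. After this scaling, $\mathcal N_\Omega$ becomes $N(\chi(\Omega),\Xi_\Omega)$, where the eigenvalues of $\Xi_\Omega$ are bounded above and away from zero.

**Lemma 5 (Likelihood ratio in linear models).** *Along every sequence $\Omega\in\Theta_n$, we have $\Xi_\Omega^{-1/2}(\hat\chi-\chi(\Omega))\Rightarrow N(0,I)$. If $\Omega'\in\Theta_n$ and $\delta=\chi(\Omega')-\chi(\Omega)$ is bounded, then*

$$\log\frac{dP_{\Omega'}}{dP_\Omega}=\langle\delta,\Xi_\Omega^{-1}(\hat\chi-\chi(\Omega))\rangle-\frac12\langle\delta,\Xi_\Omega^{-1}\delta\rangle+o_{P_\Omega}(1).\tag{13}$$

*Proof.* The conditional covariance $\Gamma=\Sigma-gV^{-1}g^T$ has its spectrum in $[\kappa^{-1},\kappa]$. Put $N_j=g^T\Gamma^{j-2}g$. Passing to an eigenbasis of $\Gamma$ shows that, given $\mathbf Y$, the matrix $G$ follows a Gram model with

$$p_j=\operatorname{tr}\Gamma^j=nt_j+O(1),\qquad Q_{j-1}=L\,\hat V^{1/2}V^{-1}N_jV^{-1}\hat V^{1/2}.$$

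The corresponding matrix coordinate of $h$ is $Q_{j-1}/(Le_j)$. The identity $\Sigma^m-\Gamma^m=\sum_{i<m}\Gamma^i(\Sigma-\Gamma)\Sigma^{m-1-i}$ gives

$$M_j=N_j+\sum_{i=2}^{j-1}N_iV^{-1}M_{j+1-i}.\tag{14}$$

The results of Section 4 hold along all sequences, and hence uniformly under given bounds. Since $\hat V-V=O_P(e_1)$, we may apply them conditionally on $\mathbf Y$.

Note that $e_i=o(e_j)$ for $i<j$, and $e_ie_{j+1-i}=e_1e_j=o(e_j)$. Lemma 2 gives $\hat N_j-N_j=O_P(e_j)$. Comparing (12) with (14), by induction on $j$, we obtain

$$\hat M_j-M_j=\hat N_j-N_j+o_P(e_j)=\frac{V^{1/2}(\hat Q_{j-1}-Q_{j-1})V^{1/2}}L+o_P(e_j).\tag{15}$$

The $O(1)$ term in $p_j$ vanishes after multiplication by $\gamma^{j/2}$. The first claim now follows from Lemma 2 and the central limit theorem for $\hat V$.

For the second claim, mark the quantities of $\Omega'$ by primes. We have $V'-V=O(e_1)$, and $M_j'-M_j=O(e_j)$ for $j\le k$. For $j>k$ this difference is $o(e_j)$, because $e_j\to\infty$. By (14), $N_j-M_j$ is a polynomial in the bounded matrices $V^{-1},M_2,\dots,M_{j-1}$. Therefore

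$$M_j'-M_j=\frac{V^{1/2}(Q_{j-1}'-Q_{j-1})V^{1/2}}L+o_P(e_j).\tag{16}$$

Also $\gamma^{j/2}(p_j'-p_j)=n\gamma^{j/2}(t_j'-t_j)+o(1)$, and this tends to zero when $j>2k+1$.

So $h'-h$ is bounded in probability, and its coordinates without a counterpart in $\chi$ tend to zero. Equations (15) and (16) involve the same linear change of coordinates. Hence Theorem 2, applied given $\mathbf Y$, yields all terms of (13) except those for $V$. These come from the log likelihood ratio of $\mathbf Y$, which by Taylor expansion is

$$\frac L2\operatorname{tr}\big(V^{-1}(V'-V)V^{-1}(\hat V-V)\big)-\frac L4\operatorname{tr}\big((V^{-1}(V'-V))^2\big)+o_P(1).\qquad∎$$

### 5.2 Proof of Theorem 1

Fix $\eta\in(0,1)$ and let $S=\hat\chi+\eta\xi$, with $\xi$ an independent standard normal vector. The kernel $K_n$ outputs $S$. Convolution with a fixed Gaussian turns weak convergence into convergence in total variation. By Lemma 5 and a subsequence argument,

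$$\limsup_n\sup_\Omega\mathrm{TV}\big(\mathrm{Law}_\Omega(S),N(\chi(\Omega),\Xi_\Omega)\big)\le C\eta^2.\tag{17}$$

For the reverse direction, choose a maximal subset of $\Theta_n$ whose images under $\chi$ are $1$-separated. We call it the net. Given a point $s$, the kernel $K'_n$ selects a net point $\Omega_0$ with $\chi(\Omega_0)$ nearest to $s$. It then draws data from $P_{\Omega_0}(\cdot\mid S=s)$.

Fix $\Omega$ and $R$. If $|s-\chi(\Omega)|\le R$, the selected point satisfies $|\chi(\Omega_0)-\chi(\Omega)|\le2R+1$. The dimension of $\chi$ is fixed, so at most $J_R$ net points satisfy this, where $J_R$ does not depend on $n$ or $\Omega$.

For such a point put $\mathcal L=dP_\Omega/dP_{\Omega_0}$. For every bounded $\psi\ge0$,

$$\mathbb E_\Omega\,\mathrm{TV}\big(P_\Omega(\cdot\mid S),P_{\Omega_0}(\cdot\mid S)\big)\le\mathbb E_{\Omega_0}|\mathcal L-\psi(S)|.\tag{18}$$

To see this, consider the measure $\psi(S)P_{\Omega_0}$ on the pair (data, $S$). It has the same conditional laws given $S$ as $P_{\Omega_0}$. Its $L^1$ distance from $P_\Omega$ is the right side of (18), and the distance between the marginals of $S$ is no larger. The triangle inequality gives (18).

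By Lemma 5, $\mathcal L=e^{\lambda(\hat\chi)}+o_{P_{\Omega_0}}(1)$ for an affine function $\lambda$ with gradient bounded by $C_R$. Every subsequential limit of $\mathcal L$ is lognormal with mean one and with variance bounded in terms of $R$. Since $\mathbb E_{\Omega_0}\mathcal L=1$, it follows that

$$\limsup_n\mathbb E_{\Omega_0}(\mathcal L-B)_+\le\epsilon_R(B),\qquad \epsilon_R(B)\to0\text{ as }B\to\infty.$$

Take $\psi=\min(e^\lambda,B)$, which has Lipschitz constant at most $C_RB$. The right side of (18) is then at most $\epsilon_R(B)+C_RB\eta+o(1)$, uniformly. Summing over the net points and using (17),

$$\limsup_n\sup_\Omega\mathrm{TV}(K_n'\mathcal N_\Omega,P_\Omega)\le C\eta^2+\frac C{R^2}+J_R\big(\epsilon_R(B)+C_RB\eta\big).$$

Choose $R$ large, then $B$ large, then $\eta$ small. Letting $\eta=\eta_n$ tend to zero slowly enough completes the proof. ∎

**Corollary 1 (Exact distance).** *Uniformly over $\Omega,\Omega'\in\Theta_n$,*

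$$\mathrm{TV}(P_\Omega,P_{\Omega'})=2\Phi\Big(\tfrac12\big|\Xi_\Omega^{-1/2}(\chi(\Omega')-\chi(\Omega))\big|\Big)-1+o(1),$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* By Theorem 1 it suffices to compare $\mathcal N_\Omega$ with $\mathcal N_{\Omega'}$. If $\chi(\Omega')-\chi(\Omega)$ is bounded, then $V$ and $t_2$ change by $o(1)$. So $\Xi_{\Omega'}-\Xi_\Omega\to0$, and the formula for a Gaussian shift applies. If the difference diverges, both sides tend to one. ∎

**Remark 1.** Let $d=1$ and $V=1$, and let $\Sigma$ have $k+2$ fixed distinct eigenvalues in $(\kappa^{-1},\kappa)$ with nearly equal multiplicities. Start from an induced measure that is a small multiple of the tracial measure. By Vandermonde's formula, its masses can be perturbed so that exactly one of $M_0,\dots,M_{k+1}$ changes, by a small constant. This has two consequences.

1. Changing $M_1$ moves $\mathcal D(\tilde a)$ from zero to a positive constant, while Corollary 1 gives $\mathrm{TV}\to0$. So $\mathcal D(\tilde a)$ has no uniformly consistent estimator when $L\le n^{1-\varepsilon}$.
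2. Changing $M_{k+1}$ leaves (2) unchanged. If $L\asymp n^{k/(k+1)}$, Corollary 1 with $k+1$ in place of $k$ shows that $\mathrm{TV}(P_\Omega,P_{\Omega'})$ stays away from zero. So the range of $L$ in Theorem 1 is sharp.

## 6 Optimal confounder detection

### 6.1 Rotation invariant generating model

We return to model (1), so $d=1$. We may take $k\ge3$, since Assumption 1 remains true when $k$ increases.

**Assumption 2.** The variables $Z,E,F$ are centered Gaussian. The spectrum of $\Sigma_E$ and the variance $\sigma_F^2$ of $F$ are bounded above and away from zero. The vectors $a,b$ are independent and uniform on spheres of radii $r_a,r_b$. The numbers $r_a,r_b,c$ are bounded and may depend on $n$.

Then $\Omega\in\Theta_n$ for some $\kappa$. The model is *unconfounded* if $cr_b=0$. A test has *asymptotic level* $\alpha$ if its rejection probability is at most $\alpha+o(1)$ along every sequence of unconfounded models satisfying Assumption 2.

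Put $\bar t_j=\tau_n(\Sigma_E^j)$, and define

$$\beta_0=r_b^2,\qquad\beta_m=r_b^2\Big(\bar t_m+\sum_{i=0}^{m-1}\bar t_i\,\beta_{m-1-i}\Big),$$

$$\bar V=r_a^2\bar t_1+c^2+\sigma_F^2,\qquad\bar M_j=r_a^2\bar t_j+c^2\beta_{j-2}.$$

The forms $a^T\Sigma_E^ia$, $a^T\Sigma_E^ib$ and $b^T\Sigma_E^ib$ are within $O_P(n^{-1/2})$ of $r_a^2\bar t_i$, $0$ and $r_b^2\bar t_i$. Expand $\Sigma=\Sigma_E+bb^T$ and $g=\Sigma a+cb$. This shows that $V$ and $M_j$ are within $O_P(n^{-1/2})$ of $\bar V$ and $\bar M_j$, and that $t_j=\bar t_j+O(1/n)$. If $\bar\chi$ and $\bar\Xi$ are formed from the barred quantities, then

$$\chi(\Omega)-\bar\chi\to0,\qquad\Xi_\Omega-\bar\Xi\to0\qquad\text{in probability}.\tag{19}$$

### 6.2 Optimal power

**Definition 7 (Standardized moment deviations).** For $3\le j\le k$, let

$$\hat{\mathcal D}_j=\frac{\hat M_j-\hat M_2\hat t_j/\hat t_2}{\sqrt2\,\hat V\,\hat t_2^{\,(j-1)/2}e_j},\qquad \Delta_j=\frac{c^2(\beta_{j-2}-r_b^2\bar t_j/\bar t_2)}{\sqrt2\,\bar V\,\bar t_2^{\,(j-1)/2}e_j}.$$

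We write $\hat{\mathcal D}$ and $\Delta$ for the corresponding vectors, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Optimal power).** *Let Assumptions 1 and 2 hold.*

1. *For any deterministic unit vectors $v_n$, the test that rejects when $\langle v_n,\hat{\mathcal D}\rangle>z_\alpha$ has asymptotic level $\alpha$. With $v_n$ in the direction of $\Delta$, its power is $\Phi(|\Delta|-z_\alpha)+o(1)$.*
2. *Suppose that $\sigma_0^2:=\sigma_F^2+c^2(1-r_b^2\bar t_1/\bar t_2)$ is bounded below by a positive constant. Then every rotation invariant test of asymptotic level $\alpha$ has power at most $\Phi(|\Delta|-z_\alpha)+o(1)$. For an arbitrary test, the same bound holds for the power averaged over rotations of $\Sigma_E$.*

*Proof.* By Lemma 5 and (19), the errors of $\hat M_2$, $\hat t_j$ and $\hat t_2$ are $O_P(e_2)$, $O_P(n^{-1/2}e_j)$ and $O_P(1/L)$. We have $n^{-1/2}e_2=1/L$, and both $e_2$ and $1/L$ are $o(e_j)$ for $j\ge3$. Hence

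$$\hat M_2\hat t_j/\hat t_2=\bar M_2\bar t_j/\bar t_2+o_P(e_j).$$

The numerator of $\Delta_j$ equals $\bar M_j-\bar M_2\bar t_j/\bar t_2$. So $\hat{\mathcal D}_j=(1+o_P(1))\Delta_j+\xi_{j,n}$, where $(\xi_{j,n})_j\Rightarrow N(0,I)$. In unconfounded models $\Delta=0$. This proves the first part.

For the second part, consider the unconfounded model with $b=0$, $c=0$, the same $\Sigma_E$, squared radius $\bar M_2/\bar t_2$ for $a$, and noise variance $\sigma_0^2$. It has the same $\bar V$, $\bar M_2$ and $\bar t_j$ as the given model. Its higher moments are $\bar M_2\bar t_j/\bar t_2$.

Both models lie in $\Theta_n$ for a common $\kappa$. By Theorem 1 and (19), their laws are within $o(1)$ of the images, under one kernel, of two Gaussian laws with covariance $\bar\Xi$ and Mahalanobis distance $|\Delta|$. The Neyman–Pearson lemma gives the bound. Finally, averaging an arbitrary test over rotations gives an invariant test of asymptotic level $\alpha$. ∎

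**Remark 2.** The quantity $\sigma_0^2$ equals $\bar V-\bar M_2\bar t_1/\bar t_2$. In unconfounded models it is at least $\sigma_F^2$. If it is negative and bounded away from zero, the test that rejects when $\hat M_2\hat t_1/\hat t_2>\hat V$ is consistent as soon as $L/\sqrt n\to\infty$.

## 7 Methodology

For fixed $k$, the estimators (12) can be computed in polynomial time. When $L=o(n^{3/4})$ we can take $k=3$, and a single deviation is left:

$$\Delta_3=\frac{c^2r_b^2\,(r_b^2+\bar t_1-\bar t_3/\bar t_2)}{\sqrt2\,\bar V\,\bar t_2}\cdot\frac{L^{3/2}}n.$$

The two tests $\pm\hat{\mathcal D}_3>z_\alpha$ do not depend on the alternative. Each attains the bound of Theorem 3 simultaneously against all models in its second part for which $\Delta_3$ has the corresponding sign.

Note that $M_2=\|g\|^2$ and $M_3=g^T\Sigma g$ are the mass and the first moment of the spectral measure induced by $g=\Sigma_{XY}$. So in this range a first moment comparison is optimal, once it is applied to $\Sigma_{XY}$ in place of $\tilde a$.

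**Algorithm 1 (Confounder detection by the first moment of $\Sigma_{XY}$).**

1. Compute $\hat V$ and $G$ as in Section 5.1. Let $G_0$ be $G$ without its first row and column, with the diagonal set to zero.
2. Let $\hat p_1$ be the mean of $G_{22},\dots,G_{LL}$, and put
$$\hat p_2=\frac{\operatorname{tr}G_0^2}{(L-1)(L-2)},\qquad\hat p_3=\frac{\operatorname{tr}G_0^3}{(L-1)(L-2)(L-3)}.$$
3. Put
$$\hat M_2=\frac{\hat V}L(G_{11}-\hat p_1),\qquad\hat M_3=\frac{\hat V}L\Big(\frac{\sum_{i\ge2}G_{1i}^2}{L-1}-\hat p_2\Big)+\frac{\hat M_2^2}{\hat V}.$$
4. Compute
$$\hat{\mathcal D}_3=\frac{L^{3/2}(\hat M_3-\hat M_2\hat p_3/\hat p_2)}{\sqrt2\,\hat V\hat p_2}.$$
5. Report a confounder if $|\hat{\mathcal D}_3|>z_{\alpha/2}$. Use the one-sided test if the sign of $\Delta_3$ is specified.

The algorithm inverts no covariance matrix, and its threshold is a normal quantile.

## 8 Conclusions

With $L\le n^{1-\varepsilon}$ samples, a Gaussian linear model with unknown covariance reveals finitely many moments of its two spectral measures, with explicit Gaussian noise. Asymptotically it reveals nothing else that is invariant under rotations. This justifies moment methods for confounder detection and determines their best possible power. The same reduction applies to any other invariant problem, such as estimating confounding strength, explained variance, or the coefficient of a treatment adjusted for many covariates.

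The proof uses Gaussian data, a bounded condition number, and a polynomial gap between $L$ and $n$. It does not cover $L$ proportional to $n$, where we expect the number of relevant moments to grow with the dimension.
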